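\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\LO}{\mathcal{L}_0}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{Audited Part-X: Search-Based Test Generation with Instance-Optimal Guarantees on the Misclassified Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A falsification tool can support a safety argument only if it bounds the volume of the inputs that it has labeled wrongly. The Part-X algorithm of Pedrielli et al.\ comes with such a bound. However, its confidence depends on a Gaussian process model and decreases with every classified subregion, and the number of tests needed for a given tolerance is left open. In this paper, we add an audit step that certifies a misclassified volume of at most $\eps$ with prescribed confidence $1-\alpha$, for every measurable robustness function. We then determine the cost of this guarantee on each individual function that is piecewise analytic, in the sense of being subanalytic. When no regularity bound is known, the optimal expected number of tests is $\ln\alpha/\ln(1-\eps)$, up to an additive polylogarithmic term. When a H\"older bound of any order $s$ is known, one algorithm is within a constant factor, plus polylogarithmic terms, of the best procedure designed for the function at hand. For nondegenerate level sets in dimension $d$, with $s\ge1$ and fixed confidence, the optimal cost is of order $\eps^{-(d-1)/(d-1+s)}$, whereas every deterministic certificate needs order $\eps^{-(d-1)/s}$.
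\end{abstract}

\section{Introduction and Motivation}

Search-based test generation looks for inputs under which a Cyber-Physical System violates a requirement. The system and the requirement together define a robustness function $f$ on an input box $S$. Each test returns one exact value of $f$, and the falsifying inputs form the set $\LO=\{x\in S:f(x)\le0\}$. One point of $\LO$ may be enough for debugging. Certification needs a description of the whole set and a statement of how wrong that description can be.

Pedrielli et al.~\cite{partx} introduced Part-X for this purpose. At iteration $k$, it holds a region $\Theta^+_k$ classified as satisfying and a region $\Theta^-_k$ classified as violating. With $v$ denoting volume, their main results (Theorems 3 and 4 of the arXiv version) state that
\begin{equation}\label{eq:source}
P\left(v(\Theta^+_k\cap\LO)\le\eps^+\right)\ge\prod_{h=2}^k\gamma^-_h(\gamma^+_h)^2,
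\end{equation}
and similarly for $\Theta_k^-$. Each $\gamma_h^\pm$ has a factor $1-\delta$ for every subregion classified or reclassified at iteration $h$. Here $\delta$ depends on the fitted Gaussian process, and $\delta\ge(1+2\ln n)/n$ if the subregion holds $n$ samples. Hence the user cannot prescribe the confidence. The bound also does not say how many tests a tolerance $\eps$ requires, or whether another method could use fewer.

In this paper, we replace \eqref{eq:source} by
\begin{equation}\label{eq:new}
P\left(v(\Theta^+_k\cap\LO)+v(\Theta^-_k\setminus\LO)\le e_k\right)\ge1-\alpha,
\end{equation}
where $\alpha$ is chosen by the user and $e_k$ is computed from an added audit sample. The proof of \eqref{eq:new} is short. Our main result is that the resulting algorithm reaches $e_k\le\eps$ essentially as early as possible on each subanalytic function. The comparison is with every procedure that offers the same guarantee, including procedures designed with full knowledge of that function.

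\section{Literature Review}

Our results draw on two areas: guarantees for level set estimation (Section~\ref{sec:lit1}) and learning a set from queries (Section~\ref{sec:lit2}).

\subsection{Guarantees for Level Set Estimation}\label{sec:lit1}

\paragraph{Statistical approaches}
Part-X builds on Probabilistic Branch and Bound~\cite{pbnb}, which bounds the wrongly pruned and wrongly maintained volumes for a quantile level set. Gaussian process and kernel methods~\cite{gotovos,mason} have sample complexity guarantees under a model for $f$, and those of~\cite{mason} are instance dependent. They concern noisy evaluations and do not measure the error by volume.

\paragraph{Approaches based on known regularity}
The closest work is that of Bernard, Cohen, Guyader and Malrieu~\cite{bcgm}. For $d\ge2$, they assume a known Lipschitz constant and the level set condition
\begin{equation}\label{eq:margin}
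v(\{|f|\le t\})\le Bt\qquad\text{for all }t>0 .
\end{equation}
Their dyadic algorithm encloses $\LO$ up to volume $\eps$ with $O(\eps^{-(d-1)})$ evaluations, and they show this deterministic rate to be optimal in the worst case. Bachoc, Cesari and Gerchinovitz~\cite{bcg1} combine bisection with local interpolation and obtain optimal rates, for smoothness up to two, when the error is measured in function values. Croci, Haji-Ali and Powell~\cite{croci} analyze higher-order refinement under \eqref{eq:margin} and allow noise. Our branching step belongs to this family. It uses a greedy splitting rule of the kind introduced in~\cite{birman}.

\paragraph{Instance-dependent certification}
We take our notion of optimality from certified Lipschitz optimization~\cite{bcg2}. For that problem, Zhao~\cite{zhao} recently removed a logarithmic gap and showed that probabilistic certificates save only a constant factor. For the misclassified volume, we find that they change the exponent.

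\subsection{Learning and Verifying a Set from Queries}\label{sec:lit2}

Checking a hypothesis on about $\ln(1/\alpha)/\eps$ fresh points is classical in learning theory~\cite{angluin} and software testing~\cite{miller}. Ray and Thakkar~\cite{ray} combine sampling with regions settled exactly by program analysis. Lower bounds obtained from randomly placed bumps go back to Bakhvalov; see~\cite{kunsch} for their dependence on the confidence level.

Balcan, Hanneke and Vaughan~\cite{bhv} observed that finding an accurate classifier can be much cheaper than verifying it, and our design follows this distinction. Fast active learning rates are known for smooth decision boundaries and smooth parametric classes~\cite{wang,friedman}. Robustness functions involve minima, maxima and mode switches, so we need a learner that tolerates corners, cusps and jumps. Ours combines bisection toward the boundary, as in~\cite{baum}, with an auxiliary polynomial in the spirit of Bombieri and Pila~\cite{bp}.

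\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:new} for Part-X, or any other test generator, equipped with the audit. No assumption on the surrogate is needed (Theorem~\ref{thm:valid}).
\item We determine the optimal cost of the guarantee on each subanalytic function, and we attain it without knowing the function (Theorem~\ref{thm:main}). The leading constant is exact when no regularity is known. Under a H\"older bound, the factor lost depends only on the dimension and the order.
\item We show that one algorithm learns every subanalytic subset of $S$ to volume error $\eps$ from polylogarithmically many labels, with no transversality condition (Lemma~\ref{lem:learn}).
\item Under \eqref{eq:margin}, we obtain matching rates jointly in $\eps$ and $\alpha$ (Corollary~\ref{cor:rate}). In the Lipschitz setting of~\cite{bcgm}, the cost drops from $\eps^{-(d-1)}$ to $\eps^{-(d-1)/d}$ on subanalytic or sufficiently smooth functions, while the guarantee holds for the whole Lipschitz class.
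\end{enumerate}
The first item is an application of holdout testing. To our knowledge, the other three are new.

\section{Audited Part-X: Branching, Proposing and Auditing}\label{sec:algo}

Let $S=[0,1]^d$ with $d\ge2$, and let $\|\cdot\|$ be the maximum norm. A \emph{classification} is a pair of disjoint Borel sets $\Theta^+,\Theta^-\subseteq S$. It is \emph{complete} if they cover $S$, and its \emph{error} is $v(\Theta^+\cap\LO)+v(\Theta^-\setminus\LO)$. The \emph{label} of a point records whether it lies in $\LO$. We write $\ell=1+\ln(1/\alpha)$.

For $s>0$, let $m=\lceil s\rceil-1$ and
\[
[f]_s=\max_{|\beta|=m}\ \sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{\|x-y\|^{s-m}}.
\]
What the user knows about $f$ is described by a class $\F$. For $s>0$ and $L>0$, it is $\{f\in C^m(S):[f]_s\le L\}$. For $s=0$, it is the class of all Borel functions on $S$.

Each iteration has three steps. Branching settles the points whose labels follow from $f\in\F$. A \emph{proposer}, which can be any procedure that returns a classification, labels the remaining points. The audit then measures the error of the result.

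\subsection{Branching and Auditing}

Suppose $s>0$. For a dyadic cube $Q$ with side $h_Q$ and center $x_Q$, let $p_Q$ be the tensor Lagrange interpolant of $f$ on a scaled copy of a fixed grid of $(m+1)^d$ nodes. The Taylor polynomial of degree $m$ approximates $f$ on $Q$ within $d^mLh_Q^s$, and interpolation reproduces it. Therefore
\begin{equation}\label{eq:interp}
|f-p_Q|\le\kappa Lh_Q^s\quad\text{on }Q,
\end{equation}
where $\kappa$ is $d^m$ times one plus the Lebesgue constant of the grid. The \emph{band} of $Q$ is
\[
Z_Q=\{x\in Q:\ |p_{Q'}(x)|\le\kappa Lh_{Q'}^s\ \text{for every dyadic }Q'\text{ with }Q\subseteq Q'\subseteq S\}.
\]
By \eqref{eq:interp}, the labels on $Q\setminus Z_Q$ are known, and $|f|\le2\kappa Lh_Q^s$ on $Z_Q$. To \emph{split} a leaf of the partitioning tree is to replace it by its $2^d$ children and compute their interpolants.

\begin{algorithm}[htbp]
\caption{Audited Part-X}\label{alg:main}
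\begin{algorithmic}
\STATE \textbf{Input:} class $\F$, significance $\alpha$, a proposer. The tree starts with the single leaf $S$.
\FOR{$k=1,2,\dots$, with $n_k=2^k$}
\STATE \textbf{Branch.} If $s=0$, set $W_k=S$. Otherwise, repeatedly split the leaf with the largest $v(Z_Q)$, breaking ties by a fixed rule, until $n_k$ splits have been made in total. Let $W_k$ be the union of the bands of the leaves. In both cases, set $U_k=v(W_k)$.
\STATE \textbf{Propose.} Call the proposer with a budget of $n_k$ evaluations. Define $(\Theta_k^+,\Theta_k^-)$ by its answer on $W_k$ and by the known labels on $S\setminus W_k$.
\STATE \textbf{Audit.} If $U_k=0$, report $e_k=0$. Otherwise, evaluate $f$ at $n_k$ fresh independent uniform points of $W_k$, let $X_k$ be the number of wrongly classified ones, and report
\[
e_k=U_k\min\{1,\ 2(X_k+\ell)/n_k\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given a tolerance $\eps$, Algorithm~\ref{alg:main} stops at the first $k$ with $e_k\le\eps$.

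\begin{remark}[Part-X as the proposer]
The proposer may use all earlier data, and its budget plays no role in the validity of $e_k$. For $s=0$, one can let the $k$th call be the $k$th iteration of Part-X. Then \eqref{eq:new} concerns exactly the sets in \eqref{eq:source}.
\end{remark}

\subsection{A Proposer Based on a Vanishing Polynomial}

The cost bounds need a proposer that provably becomes accurate quickly. Algorithm~\ref{alg:poly} locates points near the boundary of $\LO$ and passes a polynomial through them. It uses this polynomial only to cut $S$ into pieces, each of which is labeled by one test. Since it reads only labels, jumps of $f$ do not affect it.

\begin{algorithm}[htbp]
\caption{Polynomial separation (\texttt{PolySep})}\label{alg:poly}
\begin{algorithmic}
\STATE \textbf{Input:} budget $n\ge2$. Set $g=\lfloor(n/\ln n)^{1/d}\rfloor$. If $g<3$, or if the budget runs out, return $\Theta^+=S$.
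\STATE \textbf{Step 1.} Evaluate $f$ on the grid $\{0,1/g,\dots,1\}^d$.
\STATE \textbf{Step 2.} Bisect $g$ times each grid edge whose ends have different labels, always keeping the half with this property. Record one end of each final segment. Let $b$ be the number of recorded points.
\STATE \textbf{Step 3.} Let $D\ge1$ be the least integer with $\binom{D+d}{d}>b$. By a fixed rule, choose a polynomial $G$ of total degree at most $D$ that vanishes at the recorded points and has $\max_S|G|=1$.
\STATE \textbf{Step 4.} Set $\tau=e^{-g/\ln g}$. In each connected component of $\{x\in(0,1)^d:|G(x)|>\tau\}$, evaluate $f$ at one uniform point and give its label to the whole component. Put the rest of $S$ in $\Theta^+$.
\end{algorithmic}
\end{algorithm}

The polynomial in Step 3 exists because there are more coefficients than homogeneous linear conditions.

\section{Theoretical Analysis}

We first prove that the audit is valid (Theorem~\ref{thm:valid}). We then bound its cost from above by the size of a tree (Lemma~\ref{lem:cost}) and bound the cost of every competitor from below (Lemmas~\ref{lem:low0} and~\ref{lem:low}). Lemma~\ref{lem:tree} compares the two bounds, and Lemma~\ref{lem:learn} shows that proposing is cheap. Theorem~\ref{thm:main} combines these results.

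\subsection{Assumptions and Notation}

\begin{assumption}
Evaluations are exact, and $f\in\F$.
\end{assumption}

For $s=0$, this requires only that $f$ be Borel. The constants $C,c>0$ depend only on $d$ and $s$, while $C_f,c_f>0$ may also depend on $f$ and $L$. None depends on $\eps$ or $\alpha$. We write $\Delta_k$ for the error of $(\Theta_k^+,\Theta_k^-)$, and $N$ for the number of evaluations that a procedure makes before it stops.

\begin{definition}[Optimal cost]
Consider sequential, possibly randomized procedures that return a complete classification when they stop. Such a procedure is \emph{sound} if, on every function in $\F$, the probability that it stops with error greater than $\eps$ is at most $\alpha$. We let $\OPT=\OPT(f,\eps,\alpha)$ be the infimum of $\E_fN$ over all sound procedures.
\end{definition}

The infimum is taken after $f$ is fixed, so it includes procedures designed for $f$.

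\begin{definition}[Proposer cost]
For a proposer that returns complete classifications, $n_P$ is the least $n$ such that, with every budget of at least $n$, its error on $f$ is almost surely at most $\eps/8$.
\end{definition}

For $s>0$, let $\psi(x)=c_0\prod_{i=1}^d(1-x_i^2)_+^{m+2}$, with $c_0>0$ chosen so that $[\psi]_s\le1/4$ on $\R^d$. Fix an integer $K\ge1$ such that $K^s\psi>2\kappa$ on $[-1/2,1/2]^d$. The \emph{dilate} of a dyadic cube $Q$ is $Q^*=\{x:\|x-x_Q\|<Kh_Q\}$.

\begin{definition}[Heavy cubes]
For $s>0$ and $\lambda>0$, a dyadic cube $Q\subseteq S$ is \emph{$\lambda$-heavy} if
\[
v(\{x\in Q:|f(x)|\le2\kappa Lh_Q^s\})>\lambda .
\]
Let $H(\lambda)$ be one plus the number of $\lambda$-heavy cubes. Let $M(\lambda)$ be the largest number of $\lambda$-heavy cubes with pairwise disjoint dilates.
\end{definition}

A $\lambda$-heavy cube has $h_Q^d>\lambda$. Hence such cubes occur on at most $J(\lambda)=1+\max\{0,\log_2(1/\lambda)\}$ levels.

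\begin{definition}[Subanalytic sets and functions]
A set is \emph{semianalytic} if, near every point of the ambient space, it is a finite Boolean combination of analytic inequalities. A bounded set is \emph{subanalytic} if it is a projection of a bounded semianalytic set. A function is subanalytic if its graph is bounded and subanalytic.
\end{definition}

We use the following published facts.
\begin{itemize}
\item[(F1)] Bounded subanalytic sets are stable under finite unions, differences, projections, closure and interior. The boundary of such a set in $\R^d$ has dimension at most $d-1$, and it is an analytic hypersurface outside a closed subanalytic set of dimension at most $d-2$. Every compact subanalytic set is the image of a compact real analytic manifold under an analytic map (Hironaka's uniformization theorem). See~\cite{bm,vdm96}.
\item[(F2)] In a bounded subanalytic family of sets, the volume is a polynomial in globally subanalytic functions of the parameters and their logarithms~\cite{clr}. Thus the volume, like the family itself, is definable in the structure $\R_{\mathrm{an,exp}}$. This structure is o-minimal, so the members of any family of sets definable in it have a uniformly bounded number of connected components~\cite{vdm94,vdm96}.
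\item[(F3)] The zero set in $\R^r$ of a polynomial of degree at most $k$ has at most $k(2k-1)^{r-1}$ connected components~\cite{milnor}.
\item[(F4)] Let $G$ have degree at most $D$ and $\max_S|G|=1$. Then $v(\{x\in S:|G(x)|\le\tau\})\le4d\,\tau^{1/D}$~\cite{bg}. Also, $|G(z)|\le(4\|z\|+3)^{dD}$ on $\mathbb C^d$, by Bernstein's lemma~\cite{ransford} applied to each variable.
\item[(F5)] Let $I\subseteq I'$ be nondegenerate compact real intervals in an open disc. There is $\theta\in(0,1)$ such that, if $F$ is holomorphic with $|F|\le A$ on the disc and $|F|\le\eta\le A$ on $I$, then $|F|\le\eta^\theta A^{1-\theta}$ on $I'$. This is the two-constants theorem~\cite{ransford}.
\end{itemize}

\subsection{Main Results}

\begin{theorem}[Misclassified volume]\label{thm:valid}
For every $f\in\F$, every proposer and every $\alpha\in(0,1)$, Algorithm~\ref{alg:main} satisfies $P(\Delta_k\le e_k)\ge1-\alpha$ at each iteration $k$. Moreover, for every $\eps>0$,
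\[
P(\text{there is a $k$ with }e_k\le\eps<\Delta_k)\le\alpha .
\]
In particular, the stopped algorithm is sound if the proposals are complete.
\end{theorem}

\begin{proof}
All errors lie in $W_k$, so $\Delta_k\le U_k$, and we may ignore iterations with $U_k=0$. The sequence $U_k$ is determined by $f$ and is nonincreasing. Given everything that precedes the $k$th audit, $X_k$ is binomial with mean $\mu_k=n_k\Delta_k/U_k$. Conditionally, therefore,
\begin{equation}\label{eq:mgf}
\E e^{tX_k}\le\exp\left((e^t-1)\mu_k\right)\qquad(t\in\R).
\end{equation}
Take $t=-1$. For $0\le y\le\mu_k$, Markov's inequality gives the conditional bound
\begin{equation}\label{eq:tail}
P(2(X_k+\ell)\le y)\le\exp\left(y/2-\ell-(1-e^{-1})\mu_k\right)\le e^{-\ell-y/8}.
\end{equation}
If $e_k<\Delta_k$, the minimum defining $e_k$ is attained by its second term. The first claim follows from \eqref{eq:tail} with $y=\mu_k$.

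For the second claim, let $y_k=n_k\eps/U_k$, so that $y_{k+1}\ge2y_k$. The event $e_k\le\eps<\Delta_k$ implies $2(X_k+\ell)\le y_k<\mu_k$, which is possible only if $y_k\ge2$. Summing \eqref{eq:tail} over these $k$ gives at most $e^{-\ell}\sum_{i\ge0}e^{-2^i/4}<2\alpha/e<\alpha$.
\end{proof}

On the event $\Delta_k\le e_k$, the falsification volume $v(\LO)$ lies between $v(\Theta_k^-)-e_k$ and $1-v(\Theta_k^+)+e_k$. From now on, proposals are complete, $0<\eps<1/2$ and $0<\alpha\le1/16$.

\begin{lemma}[Cost of the audit]\label{lem:cost}
If $s=0$, Algorithm~\ref{alg:main} has $\E N\le C(n_P+\ell/\eps)$. If $s>0$, then for every $\lambda>0$,
\[
\E N\le C\left(n_P+H(\lambda)(1+\lambda\ell/\eps)\right).
\]
If in addition $2^d\lambda H(\lambda)\le\eps$, then $N\le CH(\lambda)$ for every proposer.
\end{lemma}

\begin{proof}
The first $k$ iterations use at most $Cn_k$ evaluations. Let $s>0$ and $H=H(\lambda)$. As long as some leaf has $v(Z_Q)>\lambda$, the cube that is split is $\lambda$-heavy. Thus, after fewer than $H$ splits, every leaf has $v(Z_Q)\le\lambda$, and at that moment there are at most $2^dH$ leaves. Later splits only shrink the union of the bands. Hence $U_k\le2^d\lambda H$ whenever $n_k\ge H$. Since $e_k\le U_k$, the last claim follows.

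Let $k_0$ be the first $k$ with $n_k\ge\max\{n_P,H,2^{d+3}\lambda H\ell/\eps\}$. For $s=0$, use $n_k\ge\max\{n_P,8\ell/\eps\}$ instead. At iteration $k=k_0+i$, either $U_k=0$, or $y_k\ge8\ell\,2^i$ and $\mu_k\le y_k/8$. In the latter case, $e_k>\eps$ forces $X_k>3y_k/8$. By \eqref{eq:mgf} with $t=1$, this has probability at most $e^{-y_k/8}\le e^{-2^i}$. Therefore
\[
\E N\le Cn_{k_0}\Big(1+\sum_{i\ge0}2^{i+1}e^{-2^i}\Big),
\]
which proves the remaining claims.
\end{proof}

The next lemma is the classical bound for failure-free testing. We prove it for adaptive procedures and for every fixed function.

\begin{lemma}[Lower bound without known regularity]\label{lem:low0}
If $s=0$, then $\OPT\ge N_0:=\ln\alpha/\ln(1-\eps)$ for every $f$.
\end{lemma}

\begin{proof}
Take a sound procedure with $\E_fN<\infty$, and fix $p\in(\eps,1/2)$. Partition $S$ into $q$ congruent cubes and select each independently with probability $p$. On the selected cubes, set $\tilde f=1$ where $f\le0$ and $\tilde f=-1$ where $f>0$. Elsewhere, set $\tilde f=f$.

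Fix the internal randomness so that the run on $f$ stops, after $N$ evaluations. With probability at least $(1-p)^N$, no visited cube is selected, and then the run on $\tilde f$ is identical. Given this event, the error with respect to $\tilde f$ is a sum of $q$ independent terms in $[0,1/q]$. Each point of an unvisited cube is misclassified with probability $p$ or $1-p$. The error thus has mean at least $p(1-N/q)$ and variance at most $1/q$. By Chebyshev's inequality, it exceeds $\eps$ with conditional probability tending to one as $q\to\infty$.

We now average over the internal randomness. Soundness, Fatou's lemma and Jensen's inequality give $\alpha\ge\E_f(1-p)^N\ge(1-p)^{\E_fN}$. Let $p$ decrease to $\eps$.
\end{proof}

\begin{lemma}[Lower bound with known regularity]\label{lem:low}
If $s>0$ and $[f]_s\le L/2$, then
\[
M(24\eps/\ell)\le16\,\OPT+8\ell .
\]
\end{lemma}

\begin{proof}
Let $\lambda=24\eps/\ell$ and $M=M(\lambda)$. We may assume $M\ge8\ell$. Set $q=\lfloor\log_4(1/\alpha)\rfloor-1\ge1$. Then $\ell/6\le q\le\ell$ and $4^{-q}\ge4\alpha$.

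Take $M$ cubes that are $\lambda$-heavy and have disjoint dilates. In each, one of the sets $\{0<f\le2\kappa Lh_Q^s\}$ and $\{-2\kappa Lh_Q^s\le f\le0\}$ has volume greater than $\lambda/2$. The same alternative holds for a subfamily $\mathcal Q$ of size $M'\ge M/2\ge4q$. Put $\sigma=-1$ if it is the first alternative and $\sigma=1$ if it is the second. For a subset $\mathcal R\subseteq\mathcal Q$ of size $q$, define
\[
f_{\mathcal R}(x)=f(x)+\sigma\sum_{Q\in\mathcal R}L(Kh_Q)^s\,\psi\Big(\frac{x-x_Q}{Kh_Q}\Big).
\]
Each summand has seminorm at most $L/4$, and it vanishes, together with its derivatives up to order $m$, outside $Q^*$. At most two summands contribute at any pair of points, so $f_{\mathcal R}\in\F$. Each summand exceeds $2\kappa Lh_Q^s$ on $Q$, and all of them move $f$ in the same direction. The falsification volumes of $f$ and $f_{\mathcal R}$ therefore differ by more than $q\lambda/2\ge2\eps$. No complete classification has error at most $\eps$ for both functions.

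Suppose that a sound procedure has $\E_fN\le M'/8$. With probability at least $3/4-\alpha\ge1/2$, its run on $f$ makes at most $M'/2$ evaluations and ends with error at most $\eps$. Such a run visits at most $M'/2$ of the dilates. A uniformly random $\mathcal R$ avoids the corresponding cubes with probability at least
\[
\prod_{i=0}^{q-1}\frac{M'/2-i}{M'-i}\ge4^{-q}.
\]
When this happens, the run on $f_{\mathcal R}$ is identical and ends with error greater than $\eps$. For some fixed $\mathcal R$, the procedure thus fails with probability at least $4^{-q}/2\ge2\alpha$, a contradiction. Hence $\OPT\ge M'/8\ge M/16$.
\end{proof}

This proof also applies to procedures that only estimate the number $v(\LO)$ within $\eps$.

The upper bound counts all heavy cubes, while the lower bound counts separated ones. Comparing them one level at a time loses a logarithm. For subanalytic functions, we avoid this loss by showing that, on each level, all but boundedly many heavy cubes lie along long connected sets. Such cubes can be counted by a telescoping argument, similar to the size bound for compressed quadtrees~\cite{harpeled}.

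\begin{lemma}[Tree size and packing]\label{lem:tree}
Let $s>0$. For every $f\in\F$, we have $H(\lambda)\le1+CJ(\lambda)M(\lambda)$. If $f$ is subanalytic, then
\[
H(\lambda)\le CM(2^{-d}\lambda)+C_fJ(\lambda).
\]
\end{lemma}

\begin{proof}
Cubes of one level whose integer coordinates agree modulo $2K$ have disjoint dilates. Hence
\begin{equation}\label{eq:level}
\text{each level contains at most $(2K)^dM(\lambda)$ cubes that are $\lambda$-heavy.}
\end{equation}
This gives the first claim.

Let $f$ be subanalytic. For $j\ge0$ and $h=2^{-j}$, define
\[
A_j=\left\{x\in S:\ v\left(\{y\in S:\|y-x\|\le h/2,\ |f(y)|\le2\kappa Lh^s\}\right)>\lambda\right\}.
\]
This set contains the centers of the $\lambda$-heavy cubes of side $h$. Treating $h$, $2\kappa Lh^s$ and $\lambda$ as three free parameters, (F2) shows that $A_j$ has at most $C_f$ connected components, uniformly in $j$ and $\lambda$.

Go through the $2^{-d}\lambda$-heavy cubes in order of nondecreasing side. Keep a cube if its dilate is disjoint from the dilates of those already kept. Let $T$ be the set of centers of the kept cubes, so that $|T|\le M(2^{-d}\lambda)$. Every $2^{-d}\lambda$-heavy cube of side $h$ has its center within $2Kh$ of $T$. If $x\in A_j$, the cube of side $h$ centered at $x$ overlaps at most $2^d$ dyadic cubes of side $h$ in positive volume. One of these is $2^{-d}\lambda$-heavy, and its center is within $h$ of $x$. Thus, with $\rho_j=(2K+1)2^{-j}$ for $j\in\mathbb Z$,
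\begin{equation}\label{eq:near}
\text{every point of $A_j$ is within $\rho_j$ of $T$.}
\end{equation}

Fix $j$ and write $\rho=\rho_j$. Call the center $x$ of a $\lambda$-heavy cube of side $h$ \emph{confined} if its component of $A_j$ lies within distance $5\rho$ of $x$. A component with a confined center contains at most $C$ centers of this level. So each level has at most $C_f$ confined centers.

Let $a_j$ be the number of the other centers of $\lambda$-heavy cubes of side $h$. Let $\pi(r)$ be the largest size of a subset of $T$ with pairwise distances greater than $r$, and let $T'$ attain $\pi(16\rho)$. If $x$ is not confined, connectedness gives $x'\in A_j$ with $\|x-x'\|=5\rho$. By \eqref{eq:near}, there are $p,p'\in T$ within $\rho$ of $x,x'$, respectively. If both were within $\rho$ of $T'$, then $T'$ would contain two points at a distance in $[\rho,9\rho]$, which is impossible. So one of them, denoted $p(x)$, is farther than $\rho$ from $T'$. It satisfies $\|p(x)-x\|\le6\rho$.

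The centers lie on a grid of mesh $\rho/(2K+1)$. We can therefore choose at least $a_j/C$ unconfined centers with pairwise distances greater than $13\rho$. Their points $p(x)$, together with $T'$, have pairwise distances greater than $\rho$. Since $16\rho_j=\rho_{j-4}$, it follows that
\[
a_j\le C\left(\pi(\rho_j)-\pi(\rho_{j-4})\right).
\]
The sum over $j$ telescopes and is at most $4C|T|$. Adding the confined centers of the at most $J(\lambda)$ levels proves the second claim.
\end{proof}

We now turn to the proposer. Its polynomial has degree $O(g^{1-1/d})$, but it nearly vanishes at order $g$ points along each direction of a regular piece of the boundary. This forces it to be exponentially small on that piece. Analytic continuation then carries the estimate into corners and cusps that the grid does not detect.

\begin{lemma}[Learning a subanalytic set]\label{lem:learn}
If $\LO$ is subanalytic, there is $n_f$ such that, for every budget $n\ge n_f$, the error of \texttt{PolySep} is almost surely at most $\exp(-n^{1/(d^2+1)})$.
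\end{lemma}

\begin{proof}
\emph{Step 1: the separating boundary.}
Let $\Omega=(0,1)^d$. Let $O^-$ and $O^+$ be the interiors in $\R^d$ of $\LO$ and $S\setminus\LO$, and put $\Gamma=\Omega\cap\overline{O^-}\cap\overline{O^+}$. By (F1), the set $\Omega\setminus(O^-\cup O^+)$ is null and nowhere dense. It is an analytic hypersurface outside a closed subanalytic set $\Sigma$ of dimension at most $d-2$. The closed sets $\overline{O^-}$ and $\overline{O^+}$ cover $\Omega$, so
\begin{equation}\label{eq:sep}
\text{a connected open subset of $\Omega\setminus\Gamma$ misses $O^-$ or $O^+$.}
\end{equation}

Call the points of $\Gamma\setminus\Sigma$ \emph{regular}. In a small box about a regular point, and after permuting coordinates, the hypersurface is an analytic graph $x_d=\varphi(y)$, $y\in\R^{d-1}$. Each side of the graph is connected, and hence lies in $O^-$ or in $O^+$. Both sets occur, because the point is in $\Gamma$. So the two sides have opposite labels, and $\Gamma$ equals the graph in this box.

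Regular points are dense in $\Gamma$. Indeed, let $V\subseteq\Omega$ be an open ball about a point of $\Gamma$. The open set $V\setminus\Sigma$ is connected, since $\Sigma$ has codimension at least two, and it meets both $O^-$ and $O^+$. By \eqref{eq:sep}, it meets $\Gamma$.

By (F1), $\overline\Gamma=\Phi(\mathcal M)$ for a compact analytic manifold $\mathcal M$ and an analytic map $\Phi$. Let $\mathcal M_1,\dots,\mathcal M_r$ be the components of $\mathcal M$ whose images contain a regular point, and fix a regular point $z_i\in\Phi(\mathcal M_i)$ for each $i$. The union of these images is closed and contains all regular points. Hence it contains $\Gamma$. None of these objects depends on $n$.

\emph{Step 2: the budget.}
By (F2), each line parallel to an axis meets $\LO$ in at most $C_f$ intervals or points. Thus
\begin{equation}\label{eq:degree}
b\le C_fg^{d-1},\qquad D\le C_fg^{1-1/d}.
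\end{equation}
The components labeled by the algorithm are components of $\{\Pi\ne0\}$, where $\Pi=(G^2-\tau^2)\prod_ix_i(1-x_i)$. This set is homeomorphic to $\{(x,w):w\Pi(x)=1\}\subseteq\R^{d+1}$, so by (F3) it has at most $CD^{d+1}\le C_fg^d$ components. The algorithm therefore needs at most $(g+1)^d+bg+C_fg^d\le C_fn/\ln n$ evaluations. For large $n$, the budget does not run out.

\emph{Step 3: $G$ is small on $\Gamma$ near $z_i$.}
Write $z_i=(y_0,\varphi(y_0))$. Choose $R>0$ such that $\varphi$ is holomorphic near the closed polydisc of radius $R$ about $y_0$. By (F4), the function $F(y)=G(y,\varphi(y))$ is bounded by $e^{C_fD}$ there. By (F4) and Cauchy's estimate, the gradient of $G$ is bounded by $e^{CD}$ on $S$. Fix $a\in(0,R)$ so small that $Y=y_0+[-a,a]^{d-1}$ lies inside the base of the box from Step 1, and
\[
4ad\le1,\qquad \frac{2a}{R-a}\le2^{-d-1}.
\]
For large $g$, above every grid point $y\in Y$ there is a grid edge inside the box whose ends have different labels. This edge contains $(y,\varphi(y))$, and so does every segment kept during its bisection. Hence $G$ has a zero in $S$ within $2^{-g}$ of that point, and $|F(y)|\le e^{CD}2^{-g}$.

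Choose $\nu=\lfloor2ag\rfloor$ consecutive grid values in each side of $Y$. For large $g$, the box $Y'$ that they span contains $y_0+[-a/2,a/2]^{d-1}$. Let $I_l$ be Lagrange interpolation at these values in the $l$th variable. Between the extreme nodes, the $j$th Lagrange basis polynomial is bounded by $\binom{\nu-1}{j}$, for $0\le j<\nu$. So $I_l$ has norm at most $2^\nu$ on $C(Y')$. Hermite's remainder formula on the circle of radius $R$ gives, on $Y'$,
\[
|F-I_lF|\le\frac{R}{R-a}\Big(\frac{2a}{R-a}\Big)^\nu e^{C_fD}\le2\cdot2^{-(d+1)\nu}e^{C_fD}.
\]
We insert these bounds in the identity
\[
F=I_1\cdots I_{d-1}F+\sum_{l=1}^{d-1}I_1\cdots I_{l-1}(F-I_lF).
\]
Since $d\nu\le g/2$ and $D=o(g)$, we obtain, for large $g$,
\[
\sup_{Y'}|F|\le e^{C_fD}\left(2^{d\nu-g}+2d\,2^{-\nu}\right)\le e^{-c_fg}.
\]

\emph{Step 4: $G$ is small on all of $\Gamma$.}
Call an open subset of $\mathcal M_i$ \emph{small} if, for some $\eta>0$ and all large $g$, we have $|G\circ\Phi|\le e^{-\eta g}$ on it. By Step 3, the preimage in $\mathcal M_i$ of a suitable neighborhood of $z_i$ is small and nonempty.

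Cover $\mathcal M_i$ by finitely many open coordinate cubes, each with closure inside a polydisc on which $\Phi$ has a bounded holomorphic extension. By (F4), $|G\circ\Phi|\le e^{C_fD}$ on these polydiscs. Suppose that a coordinate cube meets a small set. Then $|G\circ\Phi|\le e^{-\eta g}$ on a fixed sub-box of the cube. Applying (F5) to one variable at a time gives the bound $\exp(-\theta'\eta g+C_fD)$ on the whole cube, with $\theta'>0$ independent of $g$. As $D=o(g)$, the cube is small. Since $\mathcal M_i$ is connected, all the cubes are small. By Step 1, for large $g$,
\[
|G|\le e^{-c_fg}<\tau\quad\text{on }\Gamma .
\]

\emph{Step 5: the error.}
The components labeled by the algorithm avoid $\Gamma$. By \eqref{eq:sep}, the label is constant almost everywhere on each of them, and the uniform point almost surely finds this label. By (F4) and \eqref{eq:degree}, the error is at most
\[
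v(\{x\in S:|G(x)|\le\tau\})\le4d\,\tau^{1/D}\le4d\exp\left(-c_fg^{1/d}/\ln g\right).
\]
Since $g^{1/d}\sim(n/\ln n)^{1/d^2}$, this is at most $\exp(-n^{1/(d^2+1)})$ for large $n$.
\end{proof}

We can now state the main theorem. Let $\Lambda=\ln(\ell/\eps)$ and $\lambda_*=24\cdot2^d\eps/\ell$. To obtain the exact constant for $s=0$, we use the following \emph{two-stage variant} of Algorithm~\ref{alg:main}. First, run \texttt{PolySep} with budget $\lceil(3\Lambda)^{d^2+1}\rceil$, and return its answer if it labels $\lceil N_0\rceil+1$ fresh uniform points correctly. Otherwise, run Algorithm~\ref{alg:main} with \texttt{PolySep} and significance $\alpha\eps$.

\begin{theorem}[Instance-optimal cost]\label{thm:main}
Let $0<\eps<1/2$ and $0<\alpha\le1/16$.
\begin{itemize}
\item[(a)] Let $s=0$. The two-stage variant is sound on the class of all Borel functions. If $\LO$ is subanalytic, then
\[
\frac{\ln\alpha}{\ln(1-\eps)}\le\OPT\le\E N\le\frac{\ln\alpha}{\ln(1-\eps)}+C_f\Lambda^{d^2+1}.
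\]
\item[(b)] Let $s>0$. Algorithm~\ref{alg:main} with \texttt{PolySep} is sound on $\F$. If $f$ is subanalytic and $[f]_s\le L/2$, then
\[
cH(\lambda_*)-\ell-C_f\Lambda\le\OPT\le CH(\lambda_*)
\qquad\text{and}\qquad
\E N\le C(\OPT+\ell)+C_f\Lambda^{d^2+1}.
\]
\item[(c)] Let $s>0$. For every $f\in\F$ with $[f]_s\le L/2$ and every proposer, Algorithm~\ref{alg:main} satisfies
\[
\E N\le C\Lambda(\OPT+\ell)+Cn_P .
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $\LO$ is subanalytic, Lemma~\ref{lem:learn} gives $n_P\le C_f\Lambda^{d^2+1}$ for \texttt{PolySep}.

(a) The first stage returns a classification with error greater than $\eps$ with probability at most $(1-\eps)^{N_0+1}=\alpha(1-\eps)$. By Theorem~\ref{thm:valid}, the second stage does so with probability at most $\alpha\eps$. The variant is thus sound, and Lemma~\ref{lem:low0} gives the lower bound.

The first stage costs at most $N_0+C\Lambda^{d^2+1}$. By Lemma~\ref{lem:cost}, the second stage, if reached, has expected cost at most $C_f(\ell/\eps)^2$. If the first budget is at least $n_f$, the first proposal has error at most $e^{-3\Lambda}=(\eps/\ell)^3$. It is checked on at most $2\ell/\eps$ points, so the second stage is reached with probability at most $2(\eps/\ell)^2$. If the first budget is below $n_f$, then $\ell/\eps\le C_f$. In both cases, the second stage contributes at most $C_f$ to $\E N$.

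(b) Soundness follows from Theorem~\ref{thm:valid}. By Lemma~\ref{lem:cost}, every proposer satisfies
\begin{equation}\label{eq:up}
\E N\le C\left(n_P+H(\lambda_*)\right).
\end{equation}
The proposer that always returns the true classification of this particular $f$ yields a sound procedure with $n_P\le1$. Hence $\OPT\le CH(\lambda_*)$. Since $J(\lambda_*)\le C\Lambda$, Lemmas~\ref{lem:tree} and~\ref{lem:low} give
\[
H(\lambda_*)\le CM(24\eps/\ell)+C_f\Lambda\le C(\OPT+\ell)+C_f\Lambda .
\]
This is the lower bound on $\OPT$. Inserting it in \eqref{eq:up} proves the bound on $\E N$.

(c) The function $M$ is nonincreasing. The first part of Lemma~\ref{lem:tree} and Lemma~\ref{lem:low} therefore give $H(\lambda_*)\le C\Lambda(\OPT+\ell)$. Apply \eqref{eq:up}.
\end{proof}

\section{Rates and Examples}

\subsection{Nondegenerate Level Sets}

Under the level set condition \eqref{eq:margin}, the optimal cost has a closed form at every confidence level. Let $\zeta=(d-1)/(d-1+s)$.

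\begin{corollary}\label{cor:rate}
Let $s\ge1$ and $[f]_s\le L/2$. Suppose that $f$ satisfies \eqref{eq:margin} and takes both positive and negative values. Then, for all sufficiently small $\eps$ and all $\alpha\le1/16$,
\[
\OPT\asymp\min\left\{(\ell/\eps)^{\zeta},\ \eps^{-(d-1)/s}\right\},
\]
with constants independent of $\eps$ and $\alpha$. Algorithm~\ref{alg:main} attains this order in each of the following cases:
\begin{itemize}
\item[(i)] $\LO$ is subanalytic and the proposer is \texttt{PolySep};
\item[(ii)] $f\in C^r(S)$ with $r=\lceil d/\zeta\rceil$, and the proposer uses the sign of a piecewise tensor interpolant of degree $r-1$ on a uniform grid.
\end{itemize}
Every sound deterministic procedure makes at least $c_f\eps^{-(d-1)/s}$ evaluations on $f$.
\end{corollary}

\begin{proof}
Since $s\ge1$, the function $f$ is Lipschitz.

\emph{Upper bound.} On a heavy cube of side $h$, we have $|f|\le C_fh$. By \eqref{eq:margin}, there are at most $C_fh^{1-d}$ such cubes. Applying \eqref{eq:margin} with $t=2\kappa Lh^s$ shows that at most $C_fh^s/\lambda$ cubes of side $h$ are $\lambda$-heavy. Summing the smaller of these bounds over dyadic $h$ gives $H(\lambda)\le C_f\lambda^{-\zeta}$ for $\lambda\le1$.

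Lemma~\ref{lem:cost} with $\lambda=\eps/\ell$ now gives $\E N\le Cn_P+C_f(\ell/\eps)^\zeta$. Its last claim, with $\lambda=c_f\eps^{1/(1-\zeta)}$, gives $N\le C_f\eps^{-(d-1)/s}$ for every proposer. It remains to check that $n_P\le C_f\eps^{-\zeta}$. In case (i), this follows from Lemma~\ref{lem:learn}. In case (ii), interpolation with budget $n$ has uniform error at most $C_fn^{-r/d}$. By \eqref{eq:margin}, the misclassified volume obeys the same bound, so $n_P\le C_f\eps^{-d/r}\le C_f\eps^{-\zeta}$. For the bound on $\OPT$, use the proposer that returns the true classification.

\emph{Lower bound.} Choose a Euclidean ball $V$ and a vector $w$ such that $V$ and $V+w$ lie in $S$, with $f<0$ on $V$ and $f>0$ on $V+w$. For small dyadic $h$, place at least $c_fh^{1-d}$ axis-parallel cubes of side $h$ in $V$. Their centers can be chosen on a hyperplane orthogonal to $w$, at mutual Euclidean distances at least $3\sqrt d\,h$. Translate each cube along $w$ until exactly half of its volume lies in $\LO$. This is possible by continuity, and the cube stays in $S$ by convexity.

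Let $Q$ be a translated cube. Put $t=2\kappa Lh^s$, $u=\min\{1,\max\{0,f/t\}\}$ and $\omega=v(Q\cap\{0<f<t\})$. Since $u$ vanishes on half of $Q$, the Poincar\'e inequality gives
\[
h^d/2-\omega\le\int_Qu\le Ch\int_Q|\nabla u|\le C_fh\,\omega/t .
\]
As $t\le2\kappa Lh$, it follows that $\omega\ge c_fh^{d-1+s}$. So $Q$ meets a dyadic cube of side $h$ that is $c_fh^{d-1+s}$-heavy. These dyadic cubes are distinct, because the translated centers are at least $3h$ apart in the maximum norm. By \eqref{eq:level}, we obtain $M(\lambda)\ge c_f\lambda^{-\zeta}$ for small $\lambda$.

Lemma~\ref{lem:low} now gives $\OPT\ge c_f(\ell/\eps)^\zeta$ whenever $\ell\le\ell_0:=c'_f\eps^{-(d-1)/s}$, for a sufficiently small $c'_f$. For $\ell>\ell_0$, we use that $\OPT$ is nondecreasing in $\ell$ and that $(\ell_0/\eps)^\zeta\asymp\eps^{-(d-1)/s}$. Finally, a sound deterministic procedure is sound for every $\alpha>0$, which proves the last claim.
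\end{proof}

The bound $N\le C_f\eps^{-(d-1)/s}$ used only $f\in\F$ and \eqref{eq:margin}. For $s=1$, Algorithm~\ref{alg:main} thus keeps the rate of~\cite{bcgm} on their whole class of functions.

\subsection{Benchmark Functions and Temporal Requirements}

The Rosenbrock, Goldstein--Price and Himmelblau benchmarks of~\cite{partx} are polynomials, so Theorem~\ref{thm:main} applies to them after rescaling the domain. Consider the planar Rosenbrock instance $100(x_2-x_1^2)^2+(1-x_1)^2-20$ on $[-1,1]^2$. It takes both signs, and its only critical point has value $-20$, so \eqref{eq:margin} holds. Table~\ref{tab:rates} gives the resulting orders.

\begin{table}[htbp]
\centering
\caption{Optimal orders of the number of evaluations for the planar Rosenbrock instance, for fixed $\alpha$ as $\eps\to0$, from Corollary~\ref{cor:rate}.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Known bound & Deterministic certificate & Audited Part-X\\
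\midrule
Lipschitz function ($s=1$) & $\eps^{-1}$ & $\eps^{-1/2}$\\
Lipschitz gradient ($s=2$) & $\eps^{-1/2}$ & $\eps^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

Subanalytic functions also arise from temporal requirements. Suppose that the system output is a subanalytic function of the input and of time on a compact horizon. This holds, for example, for an analytic differential equation that depends analytically on the input and whose solutions exist on that horizon. The robustness of a bounded-time Signal Temporal Logic formula with analytic predicates is built from the output by minima, maxima, and infima and suprema over time. When finite, it is subanalytic by (F1). Theorem~\ref{thm:main}(a) then applies, although the algorithm is told nothing about the pieces of $f$.

\section{Conclusion}

We have strengthened the misclassification guarantee of Part-X by adding an audit, so that the confidence is prescribed and does not depend on a surrogate model. On every subanalytic robustness function, the guarantee is reached at the optimal cost up to polylogarithmic terms. The leading constant is exact when no regularity is known. Under a H\"older bound that holds with a factor of two to spare, the factor lost depends only on the dimension and the order.

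The analysis counts evaluations and assumes exact arithmetic, and we have not implemented the algorithms. The constants grow rapidly with the dimension, and the additive terms are not uniform in $f$. For general H\"older functions, our bound carries a logarithmic factor and the cost of the proposer. Determining the least possible overhead in that case, and treating noisy evaluations, remain open.

\end{document}
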